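# Can maximum clique be solved in linear time when the clique-core gap is small?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique number $\omega$ of a graph with degeneracy $d$ is at most $d+1$, and in real-life networks the gap $g:=(d+1)-\omega$ is often tiny. Walteros and Buchanan showed that a constant gap permits a running time of $O(dm)=O(m^{1.5})$ on graphs with $n$ vertices and $m$ edges. They asked whether linear time is possible, even for $g=0$. We show that it is. Our deterministic algorithm finds a maximum clique in time $O(n+m+(m/d)\,1.253^g)$, which is linear whenever $g\le 3\log_2 d$. We also give two randomized algorithms. One has expected running time $O(n+m+2^{O(g^5)})$. The other uses the gap $h\le g$ between $\omega$ and its truss-based upper bound. On graphs without isolated vertices and with $h\le 1.5\log_2 m$, it finds a maximum clique in time $O(m^{1.5})$ with high probability. All bounds are for the word RAM.

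**Keywords:** maximum clique; degeneracy; clique-core gap; $k$-truss; vertex cover; kernelization; linear time.

## 1 Introduction

Maximum clique is NP-hard, yet it is routinely solved on networks with millions of vertices. Walteros & Buchanan (2020) traced this to the *clique-core gap* $g:=(d+1)-\omega$, which is at most two on about half of their test instances. Their main theorem decides whether a graph has a clique of size $d+1-p$ in time
$$O\big((n-d)(d^2+1.28^p)\big).$$
For constant $p$, their algorithm takes time $O(dm)=O(m^{1.5})$, and they show that it can take this long even for $p=0$.

The bottleneck is the term $d^2$. Their algorithm builds one vertex cover subproblem per vertex, and each build examines up to $\binom d2$ pairs. This is visible in their experiments, where building the subproblems often takes longer than solving them.

Is this cost necessary? Can one test whether $\omega=d+1$ in linear time? Can one test whether $\omega\ge d+1-p$ in linear time for every constant $p$? The last two questions are Open Problems 1 and 2 of their paper. We answer both positively, and we allow $p$ to grow as fast as $3\log_2 d$.

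The reason is that subproblems containing a very large clique must overlap heavily. We group them under a few representatives, process the representatives recursively with a larger error tolerance, and repair the result for each group member. At tolerance $t$, only $O(m/(dt))$ representatives are needed, and each costs $O(t^2)$. These costs form a geometric series with sum $O(m)$.

Table 1 lists the resulting bounds. Here $\nu:=\min\{n-d,\,m/d\}$, and $h\le g$ is the *clique-truss gap* defined in Section 4. The change from $1.28$ to $1.253$ comes from the vertex cover algorithm of Harris & Narayanaswamy (2024). Our contribution is the rest of each bound.

Table 1: Comparison of running times. The last row assumes that there are no isolated vertices.

| Task | Walteros & Buchanan (2020) | This paper |
|---|---|---|
| Clique of size $d+1-p$ | $O((n-d)(d^2+1.28^p))$ | $O(n+m+\nu\,1.253^p)$, deterministic |
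| Maximum clique, small $g$ | $O(dm)$ for constant $g$ | $O(n+m)$ for $g\le3\log_2 d$, deterministic |
| Maximum clique, any $g$ | $1.28^g n^{O(1)}$ | $O(n+m+\nu\,1.253^g)$, deterministic; $O(n+m+2^{O(g^5)})$, expected |
| Maximum clique, small $h$ | $O(m^2)$ suggested for constant $h$ | $O(m^{1.5})$ for $h\le1.5\log_2 m$, with high probability |

**Our Contributions.** Section 2 reviews earlier work and sets up our subroutines. Section 3 presents the deterministic algorithm and proves the main results, Theorems 1 and 2. Section 4 treats the clique-truss gap. Section 5 separates the dependence on $g$ entirely from the input size and explains what further improvements would imply for vertex cover. Section 6 concludes with open problems. Our results are theoretical: the constants are large, and we report no experiments.

## 2 Background

Throughout, $G=(V,E)$ is a simple graph with $m\ge1$ edges, given by adjacency lists. A *non-edge* is a pair of distinct, nonadjacent vertices. Logarithms are binary, and a machine word has $\Theta(\log n)$ bits. We mark and count vertices in global arrays, which are cleared entry by entry after use.

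### 2.1 Degeneracy and Right-Neighborhoods

The *degeneracy* $d$ is the largest minimum degree of a subgraph of $G$. In linear time one can compute $d$ and an ordering in which every vertex has at most $d$ later neighbors (Matula & Beck 1983). We name the vertices $1,\dots,n$ in this order and define
$$S_v:=\{v\}\cup\{w>v \mid \{v,w\}\in E\}.$$
Then $|S_v|\le d+1$, and every clique lies in $S_v$ for its first vertex $v$. The *right-degrees* $|S_v|-1$ sum to $m$. We store the sets $S_v$ as sorted arrays, which takes linear time by bucket sort. Note that $m\ge d(d+1)/2$.

For $0\le p<d$, let $D_p:=\{v \mid |S_v|\ge d+1-p\}$. Each vertex of $D_p$ has at least $d-p$ later neighbors, so
$$|D_p|\le\min\Big\{n-d+p,\ \frac{m}{d-p}\Big\}\le(p+1)\nu. \tag{1}$$
The last step uses $n-d\ge 1$ and $d\le(p+1)(d-p)$.

### 2.2 Previous Approaches

Searching the sets $S_v$ one at a time underlies the algorithms of Eppstein et al. (2013) and Buchanan et al. (2014), which are exponential in $d$. Walteros & Buchanan (2020) made the search exponential only in $g$ by solving vertex cover in the complement of each right-neighborhood. Gap parameterizations were later studied for clique relaxations by Figiel et al. (2022), Wang et al. (2023), and Chang (2024). To our knowledge, none of this work removes the cost of building the subproblems for maximum clique.

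Sharing work between similar neighborhoods is an established idea. Björklund & Lingas (2001) use it to multiply Boolean matrices with clustered rows. Bonnet et al. (2026) detect triangles in linear expected time in classes of linear neighborhood complexity. In those works, the similarity comes from an assumption on the input. Here it is forced by the clique being sought.

### 2.3 Vertex Cover and Summaries

Fix constants $\gamma>\beta>1$ such that a deterministic algorithm decides whether a graph has a vertex cover of size at most $k$ in time $\beta^k$ times a polynomial in the graph's size. Harris & Narayanaswamy (2024, Theorem 1) achieve $\beta=1.25284$ in polynomial space, so we may take $\gamma=1.253$.

Our algorithms produce the following form of kernel.

**Definition 1 (target, summary)** *Let $B\subseteq V$ and let $t\ge1$ be an integer. A $t$-target of $B$ is a clique $K\subseteq B$ with $|B\setminus K|\le t$. A $t$-summary of $B$ is one of the following:*

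- *the answer "none," which is allowed only if $B$ has no $t$-target;*
- *a pair $(X,F)$ with $|X|\le t$ and $|F|\le t^2$, where $X\subseteq B$ is disjoint from every $t$-target and $F$ lists all non-edges within $B\setminus X$.*

The cliques in $B\setminus X$ are exactly the complements in $B\setminus X$ of the vertex covers of $F$. The next lemma restates the kernel of Buss & Goldsmith (1993).

**Lemma 1 (trimming)** *Given a set $X_0\subseteq B$ disjoint from every $t$-target and the list $F_0$ of all non-edges within $B\setminus X_0$, one can compute a $t$-summary of $B$ in time $O(1+|X_0|+|F_0|)$.*

*Proof.* A vertex in more than $t$ pairs of $F_0$ belongs to no $t$-target. Add all such vertices to $X_0$ to obtain $X$, and delete their pairs to obtain $F$. If a target $K$ exists, then $X\subseteq B\setminus K$, and the at most $t$ vertices of $B\setminus K$ cover $F$, each covering at most $t$ pairs. We may therefore answer "none" if $|X|>t$ or $|F|>t^2$. □

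In particular, a $t'$-summary yields a $t$-summary for any $t\le t'$ in time $O(t'^2)$.

**Lemma 2 (using summaries)** *Let $U\ge\omega$ be an integer and put $a:=U-\omega$. Suppose we have $t$-summaries of $M\ge 1$ sets, each of known size at most $U$. Suppose also that, if $a\le t$, one of these sets contains a maximum clique.*

*(a) In time $O(Mt^2)$, we can either certify that $a>t/2$ or find an integer $r$ with $a\le r\le\min\{2a,t\}$.*

*(b) If $a\le t$, we can find a maximum clique in time $O(U)+M\beta^a(t+1)^{O(1)}$.*

*Proof.* (a) For each set $B$ with a summary $(X,F)$, deleting $X$ and the endpoints of a maximal matching of $F$ leaves a clique. Let $U-r$ be the largest size obtained, with $r=\infty$ if all answers are "none." Clearly $r\ge a$.

Suppose that $a\le t$ and that $B$ contains a maximum clique $K$. Then $K$ is a $t$-target, so it avoids $X$. The matching has at most $|B\setminus X|-\omega\le a$ edges, so the clique obtained has at least $\omega-a$ vertices. Thus $a\le t$ implies $r\le2a$. We return $r$ if $r\le t$. Otherwise $a>t/2$.

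(b) For $p=0,1,\dots$, ask for each summary whether $F$ has a vertex cover of size at most $|B\setminus X|-(U-p)$. This number is at most $p$. The first positive answer occurs at $p=a$, and self-reduction recovers the cover. □

### 2.4 Comparing Sorted Lists

For an indexed family of sets, define
$$\rho(x,y):=\max\{|S_x\setminus S_y|,\ |S_y\setminus S_x|\}.$$
This function is symmetric and satisfies the triangle inequality. We evaluate it with the jumping technique of Landau & Vishkin (1988). Its application to adjacency lists is also known; see Section 4.3 of arXiv:2612.40365.

**Lemma 3 (differences)** *Suppose the sets $S_x\subseteq V$ are nonempty sorted arrays of total length $L$. After $O(n+L)$ preprocessing time, given $x$, $y$, and $s\ge1$, we can decide in time $O(s)$ whether $\rho(x,y)\le s$ and, if so, list $S_x\setminus S_y$ and $S_y\setminus S_x$.*

*Proof.* Concatenate the arrays, separated by distinct symbols. After deterministic linear-time preprocessing, the length of the longest common prefix of any two suffixes is available in constant time (Kärkkäinen et al. 2006, Bender & Farach-Colton 2000).

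For $x\ne y$, merge the two arrays, skipping each common run with one query. After a skip, the smaller current entry belongs to exactly one set, where separators count as $+\infty$. Report this entry and advance past it. Stop when both arrays end or when $2s+1$ entries have been reported. In the latter case $\rho(x,y)>s$. □

## 3 A Linear-Time Algorithm for Small Clique-Core Gap

The recursion works with slightly enlarged right-neighborhoods.

**Definition 2 (bag)** *A $t$-bag is a set $B=S_z\cup Y$, stored as the pair $(z,Y)$, where $|S_z|\ge d+1-t$, $Y\cap S_z=\emptyset$, and $|Y|\le t$.*

The following procedure computes a $t$-summary of every bag in a family $\mathcal B$ of $t$-bags. Each call starts with no leaders and no owned vertices.

**summarize**$(\mathcal B,t)$

1. if $\mathcal B$ is empty, return; if $d<20t$, list the non-edges of each bag directly, apply Lemma 1, and return;
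2. for each bag $(z,Y)$, let $W$ consist of those $u$ among the first $2t$ vertices of $S_z$ with $\rho(u,z)\le4t$, and do
   - (a) if $|W|<t$, answer "none" for this bag;
   - (b) else, if some vertex of $W$ is owned by a leader $y$, assign the bag to $y$;
   - (c) else, make $z$ a *leader*, let it own the vertices of $W$, and assign the bag to $z$;
3. for each leader $y$ do
   - (a) let $A_y$ be the first $18t$ vertices of $S_y$, and let $x_y$ be the last of them;
   - (b) let $A_y^*:=\{u\in A_y\mid\rho(u,y)\le28t\}$;
   - (c) let $Y_y$ consist of the vertices outside $S_y$ that lie in $S_u$ for at least $9t$ vertices $u\in A_y^*$, and put $B_y:=S_y\cup Y_y$;
4. call **summarize**$(\{B_y\mid y\text{ is a leader}\},\,65t)$;
5. for each bag $B=S_z\cup Y$ assigned to a leader $y$ do
   - (a) if the answer for $B_y$ is "none," answer "none" for $B$ and go to the next bag;
   - (b) else, with $(X',F')$ the summary of $B_y$, let
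   $$X_0:=\{w\in B\mid w\le x_y,\ \rho(w,z)>28t\}\ \cup\ \{w\in B\mid w>x_y,\ w\notin B_y\setminus X'\};$$
   - (c) list the non-edges within $B\setminus X_0$ and apply Lemma 1.

For $0\le p<d$, the next algorithm decides whether $G$ has a clique of size $d+1-p$. For $p\ge d$ the question is trivial.

**decide**$(G,p)$

1. compute $d$, the sets $S_v$, and the data structure of Lemma 3;
2. call **summarize**$(\{S_v\mid v\in D_p\},\,p+1)$;
3. if some $S_v$ has a summary $(X,F)$ such that $F$ has a vertex cover of size at most $|S_v\setminus X|-(d+1-p)$, return "yes";
4. return "no."

### 3.1 An Example

Let $d\ge3$ and let $n\ge 3d$ be a multiple of $d$. Join $i$ and $j$ whenever $0<|i-j|\le d$, and then delete the edges $\{i,i+1\}$ for which $d$ divides $i$. This graph has degeneracy $d$ and clique number $d$.

Take $p=0$ and the natural ordering. There are $\Theta(n)$ sets $S_v=\{v,\dots,v+d\}$ with $v\in D_0$, and each contains exactly one non-edge. Building their complements separately takes time $\Theta(nd^2)=\Theta(dm)$.

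However, nearby sets are almost equal. In a call with tolerance $t$, the leaders end up roughly $2t$ or more positions apart, so their number shrinks as $t$ grows. Only $O(n/d)$ bags are ever built directly. The non-edges found there are passed down through the lists $F'$. Step 5 makes new comparisons only for the first $O(t)$ vertices of each bag.

### 3.2 Correctness and Running Time

Everything rests on one observation: an early vertex of a large clique has almost the same right-neighborhood as any vertex whose right-neighborhood nearly coincides with that clique.

**Lemma 4** *Let $|S_z|\ge d+1-t$, and let $K$ be a clique with $|S_z\setminus K|\le s$. If $u\in K$ and at most $i$ vertices of $S_z$ precede $u$, then $\rho(u,z)\le s+i+t$.*

*Proof.* Every vertex of $K$ from $u$ onward lies in $S_u$. Hence each vertex of $S_z\setminus S_u$ is outside $K$ or precedes $u$, and $|S_z\setminus S_u|\le s+i$. Since $|S_u|\le d+1\le|S_z|+t$, we also have $|S_u\setminus S_z|\le s+i+t$. □

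**Lemma 5** *The procedure* **summarize** *returns a $t$-summary of every bag.*

*Proof.* We use induction on the remaining depth of the recursion. Step 1 is correct by Lemma 1, so assume $d\ge20t$. Then $|S_z|>19t$ for every bag $(z,Y)$, and the prefixes in steps 2 and 3 exist.

For a leader $y$, each of the at most $18t$ vertices $u\in A_y^*$ has $|S_u\setminus S_y|\le28t$. Counting incidences gives
$$|Y_y|\le\frac{18t\cdot28t}{9t}=56t.$$
Thus $B_y$ is a $65t$-bag, and the recursive call is valid.

If the bag $(z,Y)$ is assigned to $y$, then some $u$ satisfies $\rho(u,z)\le4t$ and $\rho(u,y)\le4t$. Therefore
$$\rho(y,z)\le8t. \tag{2}$$
In particular, at most $18t+8t=26t$ vertices of $S_z$ are less than or equal to $x_y$.

Now let $K$ be a $t$-target of $B=S_z\cup Y$, so that $|S_z\setminus K|\le t$. We must show that steps 2(a) and 5(a) do not answer "none" and that $K$ avoids $X_0$.

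At least $t$ of the first $2t$ vertices of $S_z$ lie in $K$. By Lemma 4, each such $u$ has $\rho(u,z)\le t+2t+t=4t$. Hence $|W|\ge t$, and the bag is assigned to some leader $y$.

By (2), $|S_y\setminus K|\le9t$. Consequently
$$|B_y\setminus K|\le9t+56t=65t,$$
and $K\cap B_y$ is a $65t$-target of $B_y$. So the answer for $B_y$ is not "none," and $K\cap X'=\emptyset$.

Consider $w\in K$ with $w\le x_y$. Lemma 4 gives $\rho(w,z)\le t+26t+t=28t$, so $w\notin X_0$.

Consider $w\in K$ with $w>x_y$. At least $9t$ vertices of $A_y$ lie in $K$. By Lemma 4, each such $u$ has $\rho(u,y)\le9t+18t+t=28t$ and so belongs to $A_y^*$. Each also precedes $w$ and is adjacent to it, so $w\in S_u$. It follows that $w\in S_y\cup Y_y=B_y$. Since $w\notin X'$, we again have $w\notin X_0$. □

**Lemma 6** *After the preprocessing of Lemma 3,* **summarize**$(\mathcal B,t)$ *runs in time $O(m+|\mathcal B|t^2)$.*

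*Proof.* We first show that a call spends $O(t^2)$ time per bag, apart from its recursive call.

In step 1, a bag has at most $d+1+t\le21t$ vertices. For each $w\in B$, mark $S_w$ and scan $B$. This finds all non-edges in time $O(t^2)$.

Steps 2 and 3 make $O(t)$ queries to Lemma 3 per bag, each costing $O(t)$. The set $Y_y$ is found by counting occurrences in the lists $S_u\setminus S_y$.

In step 5, inequality (2) lets us list the differences between $S_y$ and $S_z$ in time $O(t)$. Together with $Y$ and $Y_y$, these give $B\setminus B_y$ and $B_y\setminus B$, both of size $O(t)$. At most $27t$ vertices $w\in B$ satisfy $w\le x_y$, and we test each with Lemma 3. The rest of $X_0$ consists of the vertices after $x_y$ in $B\setminus B_y$ or in $X'\setminus(B_y\setminus B)$. Thus $X_0$ has size $O(t)$ and is found in time $O(t^2)$.

A non-edge $\{w,w'\}$ within $B\setminus X_0$, with $w<w'$, is of one of two kinds.

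- If $w\le x_y$, then $\rho(w,z)\le28t$ and $w'\in B\setminus S_w$. We can list
$$B\setminus S_w=(S_z\setminus S_w)\cup\big(Y\setminus(S_w\setminus S_z)\big)$$
in time $O(t)$. We keep the entries that follow $w$ and are not in $X_0$.
- If $w>x_y$, then both vertices lie in $B_y\setminus X'$, so the pair occurs in $F'$. We scan $F'$ and keep the pairs whose endpoints both follow $x_y$ and are not in $B_y\setminus B$.

Both lists, and the final trimming, take time $O(t^2)$.

Next we count the leaders. An owned vertex $u$ has $|S_u|\ge(d+1-t)-4t$, so its right-degree is at least $d-5t\ge d/2$. There are at most $2m/d$ such vertices. Leaders own disjoint sets of size at least $t$, so there are at most $2m/(dt)$ leaders.

Let $t_j:=65^jt$ be the tolerance at depth $j$. A call at depth $j\ge1$ occurs only if $t_{j-1}\le d/20$, and it receives at most $2m/(dt_{j-1})$ bags. The total time at these depths is
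$$O\Bigg(\sum_{j\ge1:\ t_{j-1}\le d/20}\frac{m}{d\,t_{j-1}}\,t_j^2\Bigg)=O\Bigg(\frac md\sum_{j\ge1:\ t_{j-1}\le d/20}t_{j-1}\Bigg)=O(m).\qquad\square$$

**Theorem 1** *For $0\le p<d$, the deterministic algorithm* **decide** *determines whether $G$ has a clique of size $d+1-p$. It takes time $O(n+m+|D_p|(p+1)^2)$, plus the time to solve at most $|D_p|$ vertex cover instances, each with at most $(p+1)^2$ edges and parameter at most $p$. In total it takes time*
$$O\big(n+m+\min\{n-d,\ m/d\}\cdot\gamma^p\big).$$
*With the vertex cover algorithm of Harris and Narayanaswamy, we may take $\gamma=1.253$, and the space is $O(n+m+\operatorname{poly}(p))$.*

*Proof.* A cover found in step 3 leaves a clique of size at least $d+1-p$. Conversely, let $K$ be a clique of that size with first vertex $v$. Then $v\in D_p$, and $K$ is a $(p+1)$-target of $S_v$. By Lemma 5, $S_v$ receives a summary $(X,F)$ with $K\cap X=\emptyset$. The set $(S_v\setminus X)\setminus K$ is a cover of the required size.

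Each parameter is at most $p$ because $|S_v|\le d+1$. The first time bound follows from Lemma 6. The second follows from (1), since $\beta^p(p+1)^{O(1)}=O(\gamma^p)$.

The recursive calls take time $O(m)$ and hence space $O(m)$. At the top level, we produce and use one summary at a time, in working space $O(d^2)=O(m)$. □

Since $n+m\le(n-d)(d+1)^2$, this time bound is never asymptotically worse than that of Walteros and Buchanan.

To compute $\omega$, we could try $p=0,1,\dots$ in turn, but this would pay the linear term $g+1$ times. We avoid this by first estimating $g$.

**Theorem 2** *A maximum clique can be found deterministically in time*
$$O\big(n+m+\min\{n-d,\ m/d\}\cdot\gamma^g\big).$$

*Proof.* If $d\ge4$, let $t:=\lfloor\sqrt d\rfloor\le d/2$. By (1), $|D_t|\le2m/d$, so Lemma 6 gives $t$-summaries of the sets $S_v$ with $v\in D_t$ in time $O(m)$. If $g\le t$, one of these sets contains a maximum clique. Apply Lemma 2(a) with $U=d+1$. After linear time, we are in one of two cases.

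- **Case A.** We have $d\ge4$ and know an integer $r$ with $g\le r\le\min\{2g,\lfloor\sqrt d\rfloor\}$.
- **Case B.** We have $d\le3$ or $2g\ge t+1>\sqrt d$. Thus $d\le4g^2+3$. Here we put $r:=d-1$, which is at least $g$ because $\omega\ge2$.

In both cases $g\le r<d$ and $r=O(g^2+1)$. Compute $(r+1)$-summaries of the sets $S_v$ with $v\in D_r$, and apply Lemma 2(b). By (1) and Lemma 6, the total time is $O(n+m)+\nu\beta^g(g+2)^{O(1)}=O(n+m+\nu\gamma^g)$. □

Because $1.253^3<2$, we have $(m/d)\,1.253^p\le m$ for $p\le3\log d$. This settles Open Problems 1 and 2 of Walteros & Buchanan (2020).

**Corollary 1** *In deterministic time $O(n+m)$, we can*

1. *test whether $\omega\ge d+1-p$, for any constant $p$ and for any $p\le3\log d$;*
2. *find a maximum clique, when $g$ is a constant or $g\le3\log d$.*

## 4 An Algorithm for Small Clique-Truss Gap

The *community degeneracy* $c$ is the largest integer for which $G$ has a subgraph with at least one edge, in which every edge lies in at least $c$ triangles. It satisfies $\omega\le c+2\le d+1$, so the *clique-truss gap* $h:=(c+2)-\omega$ is at most $g$. It can be far smaller: $K_{d,d}$ has $g=d-1$ and $h=0$.

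Walteros & Buchanan (2020, Section 2.2) suggested this parameter but set it aside because the polynomial part of the running time would be $O(m^2)$. Wang et al. (2023) use an analogous parameter for $k$-plexes. We reduce the polynomial part to $O(m^{1.5})$, using randomization.

In this section, $G$ has no isolated vertices, $U:=c+2$, and $\ell:=\lceil\log n\rceil$. The notation $\tilde O$ hides constant powers of $\ell$. An adjacency test takes time $O(\ell)$ by binary search.

Order the edges by repeatedly removing one that lies in the fewest remaining triangles. For $e=\{x,y\}$, let
$$S_e:=\{x,y\}\cup\{w\mid\{x,w\}\text{ and }\{y,w\}\text{ are edges that come after }e\}.$$
Then $|S_e|\le U$, and every clique with at least two vertices lies in $S_e$ for its first edge $e$. Triangle listing and peeling produce the ordering and all these sets in time $O(dm)$ (Chiba & Nishizeki 1985, Wang & Cheng 2012). We sort the sets and prepare Lemma 3 for them in time $O(mU)=O(dm)$.

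### 4.1 Finding Similar Subproblems

A large clique again forces many similar sets. Their number is now quadratic in the tolerance.

**Lemma 7** *Let $b\ge1$ be an integer and let $K$ be a clique with $|K|\ge2b$. There is a set $\Phi$ of at least $b^2/2$ edges within $K$ such that*

1. *$|K\setminus S_f|\le3b$ for every $f\in\Phi$;*
2. *each vertex of $K$ is an endpoint of an edge in $\Phi$ or lies in $S_f$ for every $f\in\Phi$.*

*Proof.* Scan the edges within $K$ in order. Call a vertex *full* once it lies on $b$ selected edges. Select an edge if neither endpoint is full, and stop as soon as at least $b$ vertices are full.

This stopping condition is reached. Otherwise at least $b+1$ vertices would never become full, so all edges among them would be selected, making them full. Hence the selected set $\Phi$ has at least $b^2/2$ edges.

Let $f=\{x,y\}\in\Phi$ and $w\in K\setminus S_f$. One of $\{x,w\}$ and $\{y,w\}$ precedes $f$. Neither $x$ nor $y$ was full before $f$ was selected. So either that earlier edge was selected, or $w$ was already full. There are at most $2(b-1)$ vertices $w$ of the first kind and at most $b-1$ of the second. In both cases $w$ is an endpoint of a selected edge. □

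Unlike in Section 3, a prefix of $S_e$ does not tell us where the similar sets are. We locate them by combining the coordinate sampling of Indyk & Motwani (1998) with the sparse covers of Awerbuch & Peleg (1990).

**Lemma 8** *There is an absolute integer constant $\kappa$ for which the following holds. Given an integer $s\ge1$, with probability $1-O(1/n)$ we can construct, in time $O(mU)+\tilde O(m+mU/s)$, subsets of $E$ called clusters such that*

1. *the clusters have total size $O(m\ell)$;*
2. *any two edges $e,f$ in the same cluster satisfy $\rho(e,f)\le\kappa s\ell^2$;*
3. *each edge $e$ is given a home cluster that contains every $f$ with $\rho(e,f)\le s$.*

*Proof.* Draw $L:=8\ell$ independent sets $R_j\subseteq V$, each containing every vertex independently with probability $1/(4s)$. For each $j$, partition $E$ into *classes* according to the value of $S_e\cap R_j$. Classes for different $j$ are regarded as distinct.

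If $\rho(e,f)\le s$, then $R_j$ misses the symmetric difference of $S_e$ and $S_f$ with probability at least $1/2$. So $e$ and $f$ share a class with probability at least $1-n^{-8}$. If $\rho(e,f)>40s\ell$, they share a class with probability at most $Ln^{-10}$. By a Chernoff bound, each $S_e\cap R_j$ has size $O(U/s+\ell)$ with probability at least $1-n^{-10}$. By a union bound, we may assume that all close pairs share a class, no distant pair does, and all these size bounds hold.

Record for each vertex the samples containing it. One pass over each $S_e$ then produces all its intersections with the samples. Sorting these lists gives the classes within the stated time.

Let $\Lambda(e)$ be the set of $L$ classes containing $e$. The *weight* of a set of classes is the sum of their sizes, so the total weight is $mL$. While some edge $e$ has no home, set $\mathcal Y:=\Lambda(e)$ and repeat the following.

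- Let $Q$ be the set of edges without a home that lie in a class of $\mathcal Y$. Put $\mathcal Z:=\bigcup_{f\in Q}\Lambda(f)$, which contains $\mathcal Y$.
- If $\mathcal Z$ weighs more than twice as much as $\mathcal Y$, replace $\mathcal Y$ by $\mathcal Z$ and continue.
- Otherwise, make the union of the classes in $\mathcal Z$ a cluster, declare it the home of every edge in $Q$, and end the phase.

Property 3 holds by construction. A phase has $O(\ell)$ iterations, and each increases the $\rho$-distance reached from $e$ by at most $40s\ell$. This proves property 2.

After a phase, every edge in a class of its final $\mathcal Y$ has a home, so no later phase uses these classes. The final sets $\mathcal Y$ are therefore disjoint, and the clusters have total size at most $2mL$. An iteration takes time $O(L)$ times the weight of $\mathcal Y$. These weights grow geometrically within a phase, so all phases together take time $O(mL^2)$. □

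### 4.2 Computing the Summaries

The next lemma plays the role of one level of **summarize**.

**Lemma 9** *Let $1\le t\le b\le U/4$ be integers, and put $\delta:=5\kappa b\ell^2$ and $t':=t+\delta$. Let $\mathcal E$ be a set of edges $e$ with $|S_e|\ge U-t$. With probability $1-O(1/n)$, computing $t$-summaries of $S_e$ for all $e\in\mathcal E$ reduces to computing $t'$-summaries for a subset of $\mathcal E$ of size $\tilde O(m/b^2)$. The reduction takes time*
$$O(mU)+\tilde O\big(|\mathcal E|b^2+mb+mU/b\big).$$

*Proof.* Apply Lemma 8 with $s=5b$. *Keep* a cluster $C$ if $|C|\ge b^2/2$ and $C$ is the home of some edge of $\mathcal E$. For each kept cluster, choose one such edge, call its set $S_C$, and request a $t'$-summary of $S_C$. There are $O(m\ell/b^2)$ requests.

For a kept cluster $C$, call a vertex $w\notin S_C$ *listed* if it is an endpoint of an edge in $C$, or if it lies in $S_f$ for at least $b^2/2$ edges $f\in C$. Lemma 3 identifies the listed vertices in time $O(|C|\delta)$.

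We find the non-neighbors in $S_C$ of every listed vertex $w$. If $w$ is an endpoint of $f\in C$, they all lie in $S_C\setminus S_f$, so $\delta$ adjacency tests suffice. There are at most $2|C|\delta/b^2$ other listed vertices, and we use at most $U$ tests for each. Over all clusters, this takes time $\tilde O(mb+mU/b)$.

Let $e\in\mathcal E$ have home $C$, and let $K$ be a $t$-target of $S_e$. Then $|K|\ge U-2t\ge2b$, so Lemma 7 provides a set $\Phi$. For $f\in\Phi$,
$$|S_e\setminus S_f|\le t+3b\le4b\qquad\text{and}\qquad|S_f\setminus S_e|\le4b+t\le5b,$$
where the second inequality uses $|S_f|\le U\le|S_e|+t$. Hence $\Phi\subseteq C$. It follows that $C$ is kept and that every vertex of $K\setminus S_C$ is listed.

Moreover, $|S_C\setminus K|\le\delta+t=t'$. So $K\cap S_C$ is a $t'$-target of $S_C$, and each vertex of $K\setminus S_C$ has at most $t'$ non-neighbors in $S_C$.

We may therefore answer "none" for $S_e$ if $C$ is not kept or the answer for $S_C$ is "none." Otherwise, let $(X',F')$ be the summary of $S_C$. Let $X_0$ consist of $X'\cap S_e$ and those vertices of $S_e\setminus S_C$ that are unlisted or have more than $t'$ non-neighbors in $S_C$. No $t$-target of $S_e$ meets $X_0$.

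The non-edges within $S_e\setminus X_0$ are found as follows.

- Those with both endpoints in $S_C$ occur in $F'$.
- Those with exactly one endpoint in $S_C$ occur in at most $\delta$ stored lists, each of length at most $t'$.
- Those with neither endpoint in $S_C$ are found by at most $\delta^2$ adjacency tests.

Discard the pairs that meet $X_0$ or $S_C\setminus S_e$, and apply Lemma 1. Processing the edges cluster by cluster, this takes time $\tilde O(b^2)$ per edge of $\mathcal E$. □

**Theorem 3** *Let $G$ have no isolated vertices. There is a randomized algorithm that, with probability $1-O(1/n)$, finds a maximum clique within time*
$$O\big(dm+m\gamma^h+m\log^{O(1)}n\big).$$
*With $\gamma=1.253$, this is $O(m^{1.5})$ whenever $h\le1.5\log m$.*

*Proof.* Let $b_1:=\lceil U^{2/5}\rceil$ and $b_2:=\lceil U^{3/5}\rceil$. For a sufficiently large constant $\kappa'$, the condition $U\ge\kappa'\ell^{10}$ implies
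$$b_1+5\kappa b_1\ell^2\le b_2\le U/4.$$

Suppose first that this condition holds. Apply Lemma 9 with $t=b=b_1$ to all edges with $|S_e|\ge U-b_1$. Apply it again to the $\tilde O(m/b_1^2)$ requested edges, with $t=b_1+5\kappa b_1\ell^2$ and $b=b_2$. Summarize the remaining $\tilde O(m/b_2^2)$ sets directly, in time $\tilde O(U^2)$ each. The total time is
$$O(mU)+\tilde O\Big(mb_1^2+\frac{mU}{b_1}+\frac{mb_2^2}{b_1^2}+mb_2+\frac{mU}{b_2}+\frac{mU^2}{b_2^2}\Big)=O(mU)+\tilde O(mU^{4/5}).$$
This is $O(mU)+\tilde O(m)$, because $U^{4/5}\ell^k\le U+\ell^{5k}$ for every $k$.

If $h\le b_1$, one of the summarized sets contains a maximum clique. Thus Lemma 2(a) either gives $r$ with $h\le r\le\min\{2h,b_1\}$ or certifies $h>b_1/2$.

If it certifies $h>b_1/2$, or if the condition on $U$ fails, then $U=O(h^{5/2}+\ell^{10})$. In that case, compute $2U$-summaries of all sets $S_e$ directly. This takes time
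$$O(mU^2\ell)=m(h+2)^{O(1)}+\tilde O(m).$$
Lemma 2(a) must now return an integer $r$ with $h\le r\le2h$, since $h<U$.

In either case, trim the summaries to tolerance $\max\{r,1\}$ and apply Lemma 2(b). This takes time $O(U+m\gamma^h)$ beyond the work already counted. The last claim follows from $d=O(\sqrt m)$, $n\le2m$, and $1.253^3<2$. □

## 5 Further Observations

### 5.1 Separating the Gap from the Input Size

In Theorem 2, the exponential term is still multiplied by $m/d$ in general. Can this factor be removed too? Bumpus et al. (2026) call running times of the form $O(n+m)+f(g)$ *truly linear*. We obtain such a bound in expectation. The proof packs short random fingerprints into machine words, an idea used for triangle listing by Kopelowitz et al. (2015).

**Theorem 4** *There is a randomized algorithm that always returns a maximum clique and has expected running time $O(n+m+2^{O(g^5)})$.*

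*Proof.* Begin as in Theorem 2, reaching Case A or Case B in linear time.

In Case A, put $t:=r+1\le 2g+1$. Since $r\le\lfloor\sqrt d\rfloor$, the $t$-summaries for $D_r$ are computed in time $O(m)$ and have total size $O(m)$. In each list $F$, rename the vertices $1,2,\dots$ in order of first appearance. Each list becomes a string of length at most $2t^2$ over $\{1,\dots,2t^2\}$. Group equal strings by radix sort in time $O(m)$.

There are $2^{O(t^2\log(t+1))}$ distinct strings. Solving minimum vertex cover once for each, by exhaustive search, takes total time $2^{O(t^2\log(t+1))}$. This gives a largest clique in every $S_v\setminus X$, and hence a maximum clique of $G$.

In Case B, if $d\le3$, exhaustive search in every $S_v$ takes linear time. Otherwise $d<4g^2$, so it suffices to achieve expected time $O(n+m)+2^{O(d^2\log d)}$.

Let $\lambda$ be a power of two with $d^5\le\lambda<2d^5$. Give each vertex an independent uniform label in $\{1,\dots,\lambda\}$. The *code* of $u$ lists the labels of $S_u$ in vertex order, so it begins with the label of $u$. The *signature* of $v$ concatenates the codes of the vertices of $S_v$ in order. Pad codes and signatures with zeros to fixed lengths, so that a signature has $\sigma=O(d^2\log d)$ bits.

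If $2^\sigma>n$, exhaustive search in every $S_v$ takes time $n2^{O(d)}=2^{O(d^2\log d)}$. Otherwise a signature fits in $O(1)$ words, and all signatures are computed in time $O(n+m)$.

The signature of $v$ describes a graph on $S_v$, in which $u<w$ are joined if the label of $w$ occurs in the code of $u$. This graph contains $G[S_v]$. An extra edge requires two distinct vertices $w\in S_v$ and $w'\in S_u$, for some $u\in S_v$, to have the same label. This has probability at most $(d+1)^3/\lambda=O(d^{-2})$.

Tabulate the clique numbers of the graphs described by all possible signatures, in time $2^{O(d^2\log d)}$. One lookup now gives an upper bound on $\omega(G[S_v])$. The same table gives the exact value in time $O(d^2)$: rebuild the signature using distinct labels on $S_v$ and one further label for all other vertices.

Scan the vertices, and compute the exact value only when the upper bound exceeds the best exact value so far. Each such computation either improves the best value, which happens at most $d+1$ times, or is caused by an extra edge. Their expected total cost is $O(d^3+n)$. Finally, search the best set $S_v$ exhaustively. □

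### 5.2 How Much Room Is Left?

Further progress on the exponential term is tied to vertex cover.

**Remark 1 (the base and the linear range)** Let $H$ be a graph with vertex cover number $\tau$. Add $q$ isolated vertices to $H$, and let $G$ be the complement. Then $\omega=n-\tau$ and $q\le d\le n-1$, so $g\le\tau$.

Taking $q=0$, a clique algorithm with running time $\alpha^gn^{O(1)}$, where $\alpha>1$, solves minimum vertex cover in time $\alpha^\tau n^{O(1)}$. Together with Theorem 2, this shows that the infimum of the attainable deterministic bases is the same for the two problems.

Now suppose that a clique algorithm ran in linear time whenever $g\le7\log d$. Take $q=\lceil2^{k/7}\rceil$ and run it with a linear time limit. This would decide whether $\tau\le k$ in time $4^{k/7}\le1.22^k$ times a polynomial, improving on the base $1.25284$.

**Remark 2 (faster vertex cover algorithms)** Subexponential algorithms for 3-SAT have recently been announced. Kundu et al. (2026, Theorem 1.1) show that such an algorithm gives a deterministic $2^{o(k)}n^{O(1)}$ algorithm for vertex cover. None of our results depends on these announcements. If they are correct, then the time bounds of Theorems 1–3 hold for every fixed $\gamma>1$. Corollary 1 then holds with any fixed constant in place of $3$.

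## 6 Conclusion

A small clique-core gap makes maximum clique solvable in time proportional to the size of the input. We proved this for every $g\le3\log d$ with a deterministic algorithm, answering two questions of Walteros and Buchanan. The cost of building the vertex cover subproblems separately can be avoided because the subproblems that matter are nearly copies of one another. The same principle gives a randomized $O(m^{1.5})$ algorithm when the clique-truss gap is at most $1.5\log m$.

### 6.1 Open Problems

Theorems 3 and 4 both use randomness, in different ways.

**Open Problem 1** *Is there a deterministic $O(n+m^{1.5})$ algorithm for maximum clique when the clique-truss gap is a constant?*

**Open Problem 2** *Is there a deterministic algorithm with running time $O(n+m)+f(g)$ for some function $f$?*

We made no attempt to optimize the constants in **summarize**.

**Open Problem 3** *Can sharing work between similar right-neighborhoods speed up subproblem generation on real-life graphs?*

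## References

Awerbuch, B. & Peleg, D. (1990), Sparse partitions, *in* 'Proceedings of FOCS', pp. 503–513.

Bender, M. A. & Farach-Colton, M. (2000), The LCA problem revisited, *in* 'Proceedings of LATIN', pp. 88–94.

Björklund, A. & Lingas, A. (2001), Fast Boolean matrix multiplication for highly clustered data, *in* 'Proceedings of WADS', pp. 258–263.

Bonnet, É., Duron, J., Pilipczuk, M., Sokołowski, M. & Toruńczyk, S. (2026), 'Time-optimal APSP and matrix multiplication in classes of linear neighborhood complexity', arXiv:2608.25212.

Buchanan, A., Walteros, J. L., Butenko, S. & Pardalos, P. M. (2014), 'Solving maximum clique in sparse graphs: an $O(nm+n2^{d/4})$ algorithm for $d$-degenerate graphs', *Optimization Letters* **8**(5), 1611–1617.

Bumpus, B. M. et al. (2026), '$O(n+f(k))$: Truly linear FPT', arXiv:2606.02492.

Buss, J. F. & Goldsmith, J. (1993), 'Nondeterminism within P', *SIAM Journal on Computing* **22**(3), 560–572.

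Chang, L. (2024), 'Maximum defective clique computation: Improved time complexities and practical performance', arXiv:2403.07561.

Chiba, N. & Nishizeki, T. (1985), 'Arboricity and subgraph listing algorithms', *SIAM Journal on Computing* **14**(1), 210–223.

Eppstein, D., Löffler, M. & Strash, D. (2013), 'Listing all maximal cliques in large sparse real-world graphs', *ACM Journal of Experimental Algorithmics* **18**, 3.1.

'Faster algorithms for induced subgraph pattern listing', preprint, arXiv:2612.40365.

Figiel, A., Koana, T., Nichterlein, A. & Wünsche, N. (2022), 'Correlating theory and practice in finding clubs and plexes', arXiv:2212.07533.

Harris, D. G. & Narayanaswamy, N. S. (2024), A faster algorithm for vertex cover parameterized by solution size, *in* 'Proceedings of STACS'; arXiv:2205.08022.

Indyk, P. & Motwani, R. (1998), Approximate nearest neighbors: Towards removing the curse of dimensionality, *in* 'Proceedings of STOC', pp. 604–613.

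Kärkkäinen, J., Sanders, P. & Burkhardt, S. (2006), 'Linear work suffix array construction', *Journal of the ACM* **53**(6), 918–936.

Kopelowitz, T., Pettie, S. & Porat, E. (2015), Dynamic set intersection, *in* 'Proceedings of WADS'; arXiv:1407.6755.

Kundu, M., Panolan, F., Saurabh, S., Xue, J. & Zehavi, M. (2026), 'After ETH: Foundations of subexponential parameterized algorithms', arXiv:2612.03668.

Landau, G. M. & Vishkin, U. (1988), 'Fast string matching with $k$ differences', *Journal of Computer and System Sciences* **37**(1), 63–78.

Matula, D. W. & Beck, L. L. (1983), 'Smallest-last ordering and clustering and graph coloring algorithms', *Journal of the ACM* **30**(3), 417–427.

Walteros, J. L. & Buchanan, A. (2020), 'Why is maximum clique often easy in practice?', *Operations Research* **68**(6), 1866–1895.

Wang, J. & Cheng, J. (2012), 'Truss decomposition in massive networks', *Proceedings of the VLDB Endowment* **5**(9), 812–823.

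Wang, Z., Zhou, Y., Luo, C., Xiao, M. & Hao, J.-K. (2023), 'Fast maximum $k$-plex algorithms parameterized by small degeneracy gaps', arXiv:2306.13258.
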